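# Optimal parameters of an explicit GSSOR-type method for nonlinear augmented systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chao, Zhang and Lu (2014) determined the optimal convergence factor of the generalized symmetric SOR (GSSOR) method, which needs exact solves with a linear leading block. We let the leading block be the gradient of a smooth strongly convex function, and we allow it only to be evaluated, once per iteration. Let κ and χ bound the condition numbers of the preconditioned leading block and of the preconditioned constraints. We give explicit parameters for a stationary GSSOR-type method, and prove that its convergence factor is the smallest that any linear-span method with the same numbers of evaluations and solves can guarantee in all dimensions. This factor is the largest of three explicitly defined numbers. For κ, χ ≥ 4 it is \((\sqrt{\kappa\chi}-1)/(\sqrt{\kappa\chi}+1)\), the worst-case factor of optimal GSSOR with exact solves on the linear systems of the class. The optimum is also found for every fixed number of multiplier solves per evaluation.

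*MSC:* 65F10, 65H10, 90C25

*Keywords:* Optimal parameters; Generalized symmetric SOR method; Nonlinear augmented system; Lower bound

## 1. Introduction

We are concerned with the augmented system
\[
A(x)+By=b,\qquad B^Tx=q, \tag{1.1}
\]
where \(A=\nabla f\) for a differentiable function \(f:\mathbb R^n\to\mathbb R\), and \(B\in\mathbb R^{n\times m}\). Symmetric positive definite preconditioners \(P\) and \(Q\) are given. They are scaled so that
\[
\|x-\tilde x\|_P^2\le (A(x)-A(\tilde x))^T(x-\tilde x)\le\kappa\|x-\tilde x\|_P^2\quad\text{for all }x,\tilde x, \tag{1.2}
\]
\[
\sigma(Q^{-1}B^TP^{-1}B)\subset[1/\chi,\,1]. \tag{1.3}
\]
Here \(\sigma(\cdot)\) denotes the spectrum. System (1.1) is the optimality condition for minimizing \(f(x)-b^Tx\) subject to \(B^Tx=q\), and it has exactly one solution \((x^*,y^*)\). A quadratic \(f\) gives the usual linear saddle point problem.

For linear \(A\), Zhang and Lu [2] introduced the GSSOR method. Chao, Zhang and Lu [1, Theorem 2.5] found its optimal parameters and the factor
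\[
\frac{\sqrt{\mu_{\max}}-\sqrt{\mu_{\min}}}{\sqrt{\mu_{\max}}+\sqrt{\mu_{\min}}}, \tag{1.4}
\]
where \(\mu_{\min},\mu_{\max}\) are the extreme eigenvalues of \(Q^{-1}B^TA^{-1}B\). The GSOR method [3] has the same optimal factor, and several SOR-type methods with more parameters are equivalent to it at their optima [4,5]. These methods solve with \(A\) exactly. Inexact linear methods were analyzed in [6–9].

For nonlinear \(A\), Salim et al. [10] obtained the optimal orders of complexity: \(\sqrt\kappa\) evaluations of \(A\) and \(\sqrt{\kappa\chi}\) matrix products per digit of accuracy. Li and Grigas [11] reached the second order without inner loops. Their methods reduce a Lyapunov function, of the size of the squared error, by a factor \(1-1/\Pi\) with \(\Pi\ge\sqrt{2\kappa\chi}\). Ozaslan et al. [12,13] designed single-loop methods by analytic interpolation. Without constraints, the exact optimal factor is \(1-1/\sqrt\kappa\) [14,15]. To our knowledge, the exact factor for (1.1)–(1.3) has not been determined.

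In this paper we determine it for linear-span methods, in the worst case over all dimensions. With one evaluation of \(A\) and one solve with \(Q\) per iteration, and for \(\kappa,\chi>1\), it is
\[
\rho(\kappa,\chi)=\max\{\rho_1,\rho_2,\rho_3\},\qquad
\rho_1=1-\frac1{\sqrt\kappa},\qquad \rho_2=\frac{\sqrt{\kappa\chi}-1}{\sqrt{\kappa\chi}+1}, \tag{1.5}
\]
where \(\rho_3\) is the root in \((0,1)\) of
\[
\frac{4\rho}{(1-\rho)^2}=(\chi-1)\Bigl(1+\frac{\kappa-1}{\rho(2-\rho)}\Bigr). \tag{1.6}
\]
The root exists and is unique, because the left side increases from \(0\) to \(\infty\) while the right side is positive and decreasing.

The setting of [1] is the boundary case \(P=A\), \(\kappa=1\), in which (1.5) reduces to (1.4). For \(\kappa,\chi\ge4\), formula (1.5) equals (1.4) at the worst admissible ratio \(\mu_{\max}/\mu_{\min}=\kappa\chi\). In that range, neither the nonlinearity nor the absence of solves with \(A\) worsens the worst-case factor. As \(\kappa,\chi\to\infty\), the rate \(-\ln\rho\) is asymptotically at least \(4\sqrt2\) times the rate guaranteed in [11].

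## 2. Optimal parameters of the explicit GSSOR method

Let \(\kappa>1\) and \(\chi>1\); for \(\kappa=1\) see Remark 2.9. Put \(\rho=\rho(\kappa,\chi)\) and \(\varepsilon=(1-\rho)/(1+\rho)\), and define
\[
\begin{gathered}
\tau=(1+\rho)^2,\qquad \omega=\min\Bigl\{\frac1\kappa,\frac1\tau\Bigr\},\qquad a=\frac{\kappa\omega-\varepsilon^2}{1-\varepsilon^2},\\
\lambda_1=\max\Bigl\{0,1-\frac\omega\varepsilon\Bigr\},\qquad \lambda_2=\max\Bigl\{0,1-\frac\varepsilon\omega\Bigr\}.
\end{gathered} \tag{2.1}
\]

Like GSSOR and the method of [6], our iteration makes a forward step in \(x\), a step in \(y\), and a backward step in \(x\). It also carries three auxiliary vectors. Translating the unknowns if necessary, we start with \(x^{(0)},y^{(0)},y^{(-1)},u^{(0)},v^{(0)},w^{(0)}\) all zero. For \(k=0,1,\dots\), the *explicit GSSOR method* is
\[
\begin{aligned}
g^{(k)}&=P^{-1}\bigl(A(x^{(k)})-b\bigr),\qquad \beta^{(k)}=\frac{g^{(k)}-x^{(k)}}{\kappa-1},\\
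x^{(k+1/2)}&=x^{(k)}-g^{(k)}-P^{-1}By^{(k)},\\
y^{(k+1)}&=y^{(k)}+\rho^2\bigl(y^{(k)}-y^{(k-1)}\bigr)+\tau Q^{-1}\bigl(B^Tx^{(k+1/2)}-q\bigr),\\
u^{(k+1)}&=\lambda_2u^{(k)}+x^{(k)}-\beta^{(k)},\\
v^{(k+1)}&=\rho v^{(k)}+a\beta^{(k)}+\omega P^{-1}By^{(k)},\\
w^{(k+1)}&=-\rho w^{(k)}+(1-a)\beta^{(k)},\\
x^{(k+1)}&=(\lambda_1-\lambda_2)u^{(k+1)}+2\rho\bigl(w^{(k+1)}-v^{(k+1)}\bigr)-\omega P^{-1}By^{(k+1)}.
\end{aligned} \tag{2.2}
\]
One iteration costs one evaluation of \(A\), one product with each of \(B\) and \(B^T\), one solve with \(Q\) and two solves with \(P\). We measure errors by
\[
\operatorname{err}(x,y)=\bigl(\|x-x^*\|_P^2+\|B(y-y^*)\|_{P^{-1}}^2\bigr)^{1/2}.
\]

We first prove convergence, and then show that the factor cannot be improved.

**Lemma 2.1.** *The parameters (2.1) satisfy \(0\le a\le1\), \(\lambda_1,\lambda_2\in[0,\rho^2]\), \(\lambda_1\lambda_2=0\), and*
\[
\frac{1-\lambda_1}{1-\lambda_2}=\frac\omega\varepsilon,\qquad \chi\varepsilon^2<1,\qquad a(1-\chi\varepsilon^2)\ge(\kappa-1)\omega. \tag{2.3}
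\]

**Proof.** Since \(\rho\ge\rho_1\), we have \((1-\rho)^2\le\omega\le(1+\rho)^{-2}\). Hence \(1-\rho^2\le\omega/\varepsilon\le(1-\rho^2)^{-1}\), which gives all statements about \(\lambda_1,\lambda_2\). Since \(\rho\ge\rho_2\), we have \(\chi\varepsilon^2\le1/\kappa<1\).

If \(\omega=1/\kappa\), then \(a=1\), and the last inequality in (2.3) is \(\chi\varepsilon^2\le1/\kappa\).

Otherwise \(\kappa<(1+\rho)^2\), \(\omega=(1+\rho)^{-2}\) and \(a=(\kappa-(1-\rho)^2)/(4\rho)\in(0,1)\). Multiplied by \(4\rho(1+\rho)^2\), the last inequality in (2.3) reads
\[
\bigl(\kappa-1+\rho(2-\rho)\bigr)\bigl(4\rho-(\chi-1)(1-\rho)^2\bigr)\ge4\rho(\kappa-1).
\]
After rearrangement, this says that the left side of (1.6) is at least the right side. That holds because \(\rho\ge\rho_3\). □

The nonlinearity enters only through the following known inequality of Zames–Falb type. It is the weighted off-by-one inequality of [16], applied to \(h\) or to \(\frac12\|\cdot\|^2-h\). We include its proof.

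**Lemma 2.2.** *Let \(h\) be differentiable, let \(h\) and \(\frac12\|\cdot\|^2-h\) be convex, and let \(h(0)=0\), \(\nabla h(0)=0\). For points \(x_{-1}=0,x_0,x_1,\dots\), put \(\beta_k=\nabla h(x_k)\) and \(\alpha_k=x_k-\beta_k\). Then for \(0<r\le1\) and \(N\ge0\),*
\[
\sum_{k=0}^N(r/\rho)^{2k}(\alpha_k-\lambda_1\alpha_{k-1})^T(\beta_k-\lambda_2\beta_{k-1})\ge0.
\]

**Proof.** Replacing \(h\) by \(\frac12\|\cdot\|^2-h\) interchanges \(\alpha_k\) and \(\beta_k\). Since \(\lambda_1\lambda_2=0\), we may therefore assume \(\lambda_2=0\). By [17, Theorem 2.1.5],
\[
h(x_j)\ge h(x_k)+\beta_k^T(x_j-x_k)+\tfrac12\|\beta_j-\beta_k\|^2.
\]
With \(\psi_k=h(x_k)-\frac12\|\beta_k\|^2\), this becomes \(\psi_j\ge\psi_k+\beta_k^T(\alpha_j-\alpha_k)\). In particular,
\[
\psi_k\ge0,\qquad \beta_k^T\alpha_k\ge\psi_k,\qquad \beta_k^T(\alpha_k-\alpha_{k-1})\ge\psi_k-\psi_{k-1}.
\]
Thus \(\beta_k^T(\alpha_k-\lambda_1\alpha_{k-1})\ge\psi_k-\lambda_1\psi_{k-1}\). The weighted sum of the right sides is nonnegative, since \(\psi_{-1}=0\) and \(\lambda_1(r/\rho)^2\le1\). □

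The linear part of (2.2) is described by the functions
\[
\begin{gathered}
s=s(z)=\frac{1-\rho z}{1+\rho z},\qquad d(z,\nu)=(1-z)(1-\rho^2z)+\tau\nu z,\\
G(z,\nu)=(1-a)s+\frac1s\Bigl(a-(\kappa-1)\omega\,\frac{\tau\nu z}{d(z,\nu)}\Bigr),
\end{gathered} \tag{2.4}
\]
where the last fraction is \(0\) for \(\nu=0\). Analyzing and designing iterations through such transfer functions follows [16,12,13].

**Lemma 2.3.** *Let \(\nu\in\{0\}\cup[1/\chi,1]\). Then \(G(\cdot,\nu)\) is analytic in \(|z|<1/\rho\), its \(k\)th Taylor coefficient has modulus at most \(2\rho^k\), and*
\[
\operatorname{Re}G(z,\nu)\ge\frac{1-r}{1+r}\qquad\text{for }|z|=r/\rho,\quad 0<r<1.
\]
*For \(\nu\ne0\), the \(k\)th Taylor coefficient of \(1/d(\cdot,\nu)\) has modulus at most \((k+1)\rho^k\).*

**Proof.** Let \(\nu\ne0\). By (2.3), \(\varepsilon^2<\nu\le1\), so \(|1+\rho^2-\tau\nu|\le2\rho\). Therefore \(d=(1-\rho e^{i\phi}z)(1-\rho e^{-i\phi}z)\) for a real \(\phi\). This proves the last statement and the analyticity of \(G\).

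The identities
\[
1-s^2=\frac{4\rho z}{(1+\rho z)^2},\qquad s^2-\varepsilon^2=\frac{4\rho(1-z)(1-\rho^2z)}{\tau(1+\rho z)^2}
\]
give
\[
\frac{\tau\nu z}{d(z,\nu)}=\frac{\nu(1-s^2)}{\nu-\varepsilon^2+(1-\nu)s^2}.
\]
Put \(\theta=(\kappa-1)\omega\nu/(\nu-\varepsilon^2)>0\). Partial fractions yield
\[
G=(1-a)s+\frac{a-\theta}{s}+\frac{\theta(1-\varepsilon^2)}{(\nu-\varepsilon^2)s^{-1}+(1-\nu)s}. \tag{2.5}
\]
Since \(\nu\ge1/\chi\), (2.3) shows that \(\theta\le(\kappa-1)\omega/(1-\chi\varepsilon^2)\le a\). For \(|z|<1/\rho\) we have \(\operatorname{Re}s>0\), so each term of (2.5) has nonnegative real part. The same is true of \(G(z,0)=(1-a)s+a/s\).

In both cases \(G(0,\nu)=1\). Harnack's inequality now gives the bound on \(\operatorname{Re}G\), and Carathéodory's inequality gives the bound on the coefficients. □

**Lemma 2.4.** *Under (1.2) and (1.3), the iterates (2.2) satisfy*
\[
\operatorname{err}(x^{(k)},y^{(k)})\le C(k+1)^6\rho^k\operatorname{err}(0,0),
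\]
*where \(C\) depends only on \(\kappa\) and \(\chi\).*

**Proof.** In the variables \(P^{1/2}x\) and \(Q^{1/2}y\) we may assume \(P=I\) and \(Q=I\).

*The fixed point.* Put \(\beta^*=-(By^*+x^*)/(\kappa-1)\), \(\alpha^*=x^*-\beta^*\), and
\[
u^*=\frac{\alpha^*}{1-\lambda_2},\qquad v^*=\frac{a\beta^*+\omega By^*}{1-\rho},\qquad w^*=\frac{(1-a)\beta^*}{1+\rho}.
\]
Together with \(x^*,y^*\), these vectors satisfy all lines of (2.2) before the last. The last line is equivalent to
\[
\frac{1-\lambda_1}{1-\lambda_2}\alpha^*+(1-a)\varepsilon\beta^*+\frac{a\beta^*+\omega By^*}{\varepsilon}=0.
\]
By (2.3) and \(a+(1-a)\varepsilon^2=\kappa\omega\), the left side equals \((\omega/\varepsilon)(\alpha^*+\kappa\beta^*+By^*)\), which is zero.

*The error equations.* Let \(x_k,y_k,\beta_k,u_k,v_k,w_k\) be the deviations from the fixed point, and put \(\alpha_k=x_k-\beta_k\). Then \(\beta_k=\nabla h(x_k)\), where
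\[
h(x)=\frac{f(x^*+x)-f(x^*)-A(x^*)^Tx-\frac12\|x\|^2}{\kappa-1}.
\]
By (1.2), this \(h\) satisfies the hypotheses of Lemma 2.2.

Write \(\hat y=\sum_{k\ge0}y_kz^k\) as a formal power series, and likewise for the other sequences. The error of \(x^{(k+1/2)}\) is \(-(\kappa-1)\beta_k-By_k\), and \(y_{-1}=y_0\). Hence
\[
\hat y=d(z,B^TB)^{-1}\bigl[(1-\rho^2z)y_0-(\kappa-1)\tau zB^T\hat\beta\bigr]. \tag{2.6}
\]
The last line of (2.2) also holds for the initial vectors. Eliminating \(\hat u,\hat v,\hat w\) from it gives
\[
\frac{1-\lambda_1z}{1-\lambda_2z}\hat\alpha+(1-a)s\hat\beta+\frac{a\hat\beta+\omega B\hat y}{s}
=\frac{(\lambda_1-\lambda_2)u_0}{1-\lambda_2z}+\frac{2\rho w_0}{1+\rho z}-\frac{2\rho v_0}{1-\rho z}. \tag{2.7}
\]

Say that a series has *order* \(j\) if its \(k\)th coefficient has norm at most \(C(k+1)^j\rho^k\operatorname{err}(0,0)\) for all \(k\), with \(C\) depending only on \(\kappa,\chi\). The right side of (2.7) has order \(0\). By Lemma 2.3, the term containing \(y_0\) in (2.6) has order \(1\), and so has order \(2\) after division by \(s\).

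Put \(\tilde\alpha=(1-\lambda_1z)\hat\alpha\) and \(\tilde\beta=(1-\lambda_2z)\hat\beta\). Inserting (2.6) in (2.7) and multiplying by \(1-\lambda_2z\), we obtain
\[
\tilde\alpha+G(z,BB^T)\tilde\beta=\zeta,\qquad \zeta\text{ of order }2. \tag{2.8}
\]

*The estimate.* Fix \(N\) and put \(r=(N+1)/(N+2)\). For two series let
\[
\langle\xi,\eta\rangle_N=\sum_{k=0}^N(r/\rho)^{2k}\xi_k^T\eta_k,\qquad \|\xi\|_N^2=\langle\xi,\xi\rangle_N .
\]
The number \(\langle G\tilde\beta,\tilde\beta\rangle_N\) does not change if \(\tilde\beta\) is truncated after degree \(N\). Apply Parseval's identity on \(|z|=r/\rho\) to this truncation. Since \(BB^T\) is symmetric with spectrum in \(\{0\}\cup[1/\chi,1]\), Lemma 2.3 gives
\[
\langle G\tilde\beta,\tilde\beta\rangle_N\ge\frac{1-r}{1+r}\|\tilde\beta\|_N^2=\frac{\|\tilde\beta\|_N^2}{2N+3}.
\]
Lemma 2.2 gives \(\langle\tilde\alpha,\tilde\beta\rangle_N\ge0\). By (2.8) and the Cauchy–Schwarz inequality,
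\[
\|\tilde\beta\|_N\le(2N+3)\|\zeta\|_N\le C(N+1)^{7/2}\operatorname{err}(0,0).
\]
As \(r^N\ge e^{-1}\) and \(N\) is arbitrary, \(\tilde\beta\) has order \(7/2\). By (2.8) and Lemma 2.3, \(\tilde\alpha\) has order \(9/2\). Division by \(1-\lambda_iz\) preserves the order, because \(\lambda_i\le\rho^2<\rho\). So \(\hat x=\hat\alpha+\hat\beta\) has order \(9/2\), and by (2.6) \(\hat y\) has order \(11/2\). □

Next we describe the competing methods. Let \(p\ge1\) be an integer. Starting from \(X=\{0\}\) and \(Y=\{0\}\), let one iteration consist of the evaluation step
\[
X\leftarrow X+P^{-1}\operatorname{span}\bigl(\{b\}\cup A(X)\bigr), \tag{2.9}
\]
followed by \(p\) repetitions of the multiplier step
\[
Y\leftarrow Y+Q^{-1}\bigl(\operatorname{span}\{q\}+B^TX\bigr),\qquad X\leftarrow X+P^{-1}BY. \tag{2.10}
\]
Let \(X_k,Y_k\) be the spaces after \(k\) iterations. A *linear-span method with \(p\) multiplier solves per evaluation* is any method whose \(k\)th iterate lies in \(X_k\times Y_k\). Its coefficients may be variable, adaptive or random, and its memory is unrestricted. Method (2.2) is of this type with \(p=1\).

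For \(p>1\) we use Chebyshev preconditioning, as in [18,10]. Put
\[
\gamma=\frac{\sqrt\chi-1}{\sqrt\chi+1},\qquad \chi_p=\Bigl(\frac{1+\gamma^p}{1-\gamma^p}\Bigr)^2,\qquad t_p=\frac{\gamma^p+\gamma^{-p}}2 .
\]
With the Chebyshev polynomial \(\mathcal T_p\), define a polynomial \(\varphi\) of degree \(p-1\) and a matrix \(Q_p\) by
\[
\nu\varphi(\nu)=\frac{1}{t_p+1}\Bigl[t_p-\mathcal T_p\Bigl(\frac{\chi+1-2\chi\nu}{\chi-1}\Bigr)\Bigr],\qquad
Q_p^{-1}=\varphi(Q^{-1}B^TP^{-1}B)\,Q^{-1}.
\]
On \([1/\chi,1]\), the function \(\nu\varphi(\nu)\) lies between \((t_p-1)/(t_p+1)=1/\chi_p\) and \(1\). So \(Q_p\) is symmetric positive definite and satisfies (1.3) with \(\chi_p\) in place of \(\chi\). Applying \(Q_p^{-1}\) takes \(p\) steps (2.10). Note that \(Q_1=Q\) and \(\chi_1=\chi\).

The worst-case systems are first built in \(\ell^2\). Let \(e_1,e_2,\dots\) be its standard basis, \(E_k=\operatorname{span}\{e_1,\dots,e_k\}\) and \(E_0=\{0\}\). Let \(U\) be the shift \(Ue_i=e_{i+1}\). In the next two lemmas \(\rho\) denotes a number in \((0,1)\), and \(c=(\rho,\rho^2,\dots)\). Then
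\[
(U+U^T)c=(\rho+\rho^{-1})c-e_1. \tag{2.11}
\]

The following lemma is a stationary version of the lower bound of Drori and Taylor [15]. We give a direct proof.

**Lemma 2.5.** *Let \(\delta=(1-\rho)^2/(\rho(2-\rho))\). There is a convex function \(h\) on \(\ell^2\) with \(1\)-Lipschitz gradient such that \(\nabla h(c)=-\delta c\) and \(\nabla h(E_k)\subset E_{k+1}\) for all \(k\ge0\).*

**Proof.** Put \(D=1/(1-\rho)\), so that \(D-1=\rho D\) and \(D^2-1=1/\delta\). Let
\[
g_k=(c_1,\dots,c_k,Dc_{k+1},0,\dots),\qquad k\ge0.
\]
Let \(\Gamma\) be the closed convex hull of these points, and let \(\pi\) be the metric projection onto \(\Gamma\). Note that \(c=\lim g_k\in\Gamma\).

The convex function \(\Phi(v)=\max_{g\in\Gamma}(g^Tv-\frac12\|g\|^2)\) has the \(1\)-Lipschitz gradient \(\pi\). Define \(h(x)=\delta^2\Phi(D^2c-x/\delta)\). Then
\[
\nabla h(x)=-\delta\,\pi(D^2c-x/\delta)
\]
is \(1\)-Lipschitz, and \(\nabla h(c)=-\delta\pi(c)=-\delta c\).

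Let \(x\in E_k\) and \(v=D^2c-x/\delta\). Let \(g\in E_{k+1}\) be the projection of \(v\) onto the convex hull of \(g_0,\dots,g_k\). To prove \(\pi(v)=g\), we must show that \((g_j-g)^T(v-g)\le0\) for all \(j\). This holds for \(j\le k\), so it suffices to show that \((g_j-g_k)^T(v-g)\le0\) for \(j>k\).

The first \(k\) entries of \(g_j-g_k\) vanish, and \((g_{i+1}-g_i)^Tc=-\rho c_{i+1}^2\) for every \(i\). Hence
\[
(g_j-g_k)^Tv=D^2(g_j-g_k)^Tc\le-\rho D^2c_{k+1}^2.
\]
Entry \(k+1\) of \(g\) lies in \([0,Dc_{k+1}]\), and the later entries vanish. Hence
\[
-(g_j-g_k)^Tg\le D(D-1)c_{k+1}^2=\rho D^2c_{k+1}^2.
\]
Adding the two inequalities finishes the proof. □

Define the tridiagonal operator
\[
T(\chi)=\tfrac12(1+\chi^{-1})I-\tfrac14(1-\chi^{-1})(U+U^T)=\frac{(I-\gamma U)^T(I-\gamma U)}{(1+\gamma)^2}.
\]
Its spectrum lies in \([1/\chi,1]\). Let \(H=\ell^2\oplus\ell^2\) and \(H_k=E_k\oplus E_k\).

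**Lemma 2.6.** *For each \(i\in\{1,2,3\}\) there is a system (1.1) on \(H\times\ell^2\) with \(P=I\), \(Q=I\) and \(b=0\) that satisfies (1.2), \(B^TB=T(\chi)\), \(q\in E_1\), and*
\[
BE_k\subset H_{k+1},\qquad A(H_k+BE_k)\subset H_{k+1},\qquad B^TH_k\subset E_k\qquad(k\ge0). \tag{2.12}
\]
*Moreover, \(\operatorname{dist}(x^*,H_k)=C_0\rho_i^k\) for all \(k\ge1\), with a constant \(C_0>0\).*

**Proof.** Take \(\rho=\rho_i\), and let \(h,\delta\) be as in Lemma 2.5. Write \(x=(x',x'')\).

*Case I: \(i=1\).* Let
\[
A(x)=\bigl(x',\;x''+(\kappa-1)\nabla h(x'')\bigr),\qquad By=\Bigl(\frac{(I-\gamma U)y}{1+\gamma},\;0\Bigr),\qquad q=0.
\]
Here \((\kappa-1)\delta=1\), so the solution is \(x^*=(0,c)\), \(y^*=0\).

*Case II: \(i=2\).* We split the classical tridiagonal example [17] into two parts, in the spirit of [18]. Let
\[
A(x)=(x',\kappa x''),\qquad By=\Bigl(\frac{(I-U)y}2,\;\frac{(I+U)y}{2\sqrt\chi}\Bigr).
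\]
Then \(B^TA^{-1}B=T(\kappa\chi)\). Put \(y^*=c\), \(x^*=-A^{-1}Bc\) and \(q=B^Tx^*=-T(\kappa\chi)c\). Since \(\frac12(\rho_2+\rho_2^{-1})=(\kappa\chi+1)/(\kappa\chi-1)\), (2.11) gives \(q\in E_1\).

*Case III: \(i=3\).* Let
\[
A(x)=\bigl(x',\;\kappa x''-(\kappa-1)\nabla h(x'')\bigr),\qquad
By=\frac1{\sqrt\chi}\Bigl(\frac{\sqrt{\chi-1}}2(I-U)y,\;y\Bigr).
\]
Put \(\xi=\kappa+(\kappa-1)\delta=1+(\kappa-1)/(\rho(2-\rho))\), and
\[
x^*=\Bigl(\frac{\xi\sqrt{\chi-1}}2(I-U)c,\;c\Bigr),\qquad y^*=-\xi\sqrt\chi\,c,\qquad q=B^Tx^*.
\]
Then \(A(x^*)+By^*=0\). By (2.11),
\[
\sqrt\chi\,q=\Bigl(1-\frac{(\chi-1)\xi(1-\rho)^2}{4\rho}\Bigr)c+\frac{(\chi-1)\xi}4e_1.
\]
The coefficient of \(c\) vanishes by (1.6), so \(q\in E_1\).

In each case \(A\) is a gradient satisfying (1.2), and \(B^TB=T(\chi)\) follows from \(U^TU=I\). The first and third inclusions in (2.12) are immediate. The second is clear in Case II. In Cases I and III it follows from Lemma 2.5, because there \(H_k+BE_k\subset E_{k+1}\oplus E_k\). Finally, from the second entry on, both components of \(x^*\) are geometric sequences with ratio \(\rho_i\), and the second component is nonzero. □

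**Theorem 2.7.** *Let \(\kappa>1\), \(\chi>1\), let \(p\ge1\) be an integer, and put \(\rho_{\rm opt}=\rho(\kappa,\chi_p)\) as in (1.5). There are constants \(C,C'>0\), depending only on \(\kappa,\chi,p\), with the following properties.*

*(i) Apply (2.2) with \(Q_p\) in place of \(Q\), and with the parameters (2.1) formed from \(\rho=\rho_{\rm opt}\). For every system satisfying (1.1)–(1.3) and every \(k\ge0\),*
\[
\operatorname{err}(x^{(k)},y^{(k)})\le C(k+1)^6\rho_{\rm opt}^k\operatorname{err}(0,0).
\]

*(ii) For every \(k\ge1\) there is a finite-dimensional system satisfying (1.1)–(1.3), of a size depending on \(k\), such that*
\[
\|x-x^*\|_P\ge C'\rho_{\rm opt}^k\operatorname{err}(0,0)>0\qquad\text{for all }x\in X_k.
\]

*Thus \(\rho_{\rm opt}\) is the optimal dimension-independent convergence factor of linear-span methods with \(p\) multiplier solves per evaluation, and the parameters (2.1) attain it. Explicitly,*
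\[
\rho_{\rm opt}=\begin{cases}
1-1/\sqrt\kappa, & \text{if }\sqrt{\chi_p}+1/\sqrt\kappa<2,\\[2pt]
\text{the root of (1.6) with }\chi_p\text{ in place of }\chi, & \text{if }\sqrt\kappa+1/\sqrt{\chi_p}<2,\\[2pt]
\dfrac{\sqrt{\kappa\chi_p}-1}{\sqrt{\kappa\chi_p}+1}, & \text{otherwise.}
\end{cases} \tag{2.13}
\]

**Proof.** Part (i) is Lemma 2.4 applied to \(Q_p\) and \(\chi_p\), since the error measure does not involve \(Q\).

For (ii), take the system \((A,B,q)\) of Lemma 2.6 for the pair \((\kappa,\chi_p)\), with an index \(i\) that attains the maximum in (1.5). We refine its multiplier space by the factor \(p\), reversing a step of cyclic reduction.

Write \(\gamma=e^{-t}\), \(T=T(\chi)\) and \(T'=T(\chi_p)\). Then
\[
T=\frac{2\cosh t\,I-U-U^T}{2\cosh t+2},\qquad T'=\frac{2\cosh pt\,I-U-U^T}{2\cosh pt+2}.
\]
Define bounded operators \(R\) and \(J\) on \(\ell^2\), with the convention \(y_0=0\), by
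\[
(Ry)_l=y_{pl},\qquad (Jy)_{pl+j}=\frac{y_l\sinh((p-j)t)+y_{l+1}\sinh(jt)}{\sinh pt}\quad(0\le j\le p).
\]
Then \(RJ=I\). The addition formulas show that \((TJy)_j=0\) when \(p\) does not divide \(j\), and that
\[
(TJy)_{pl}=\frac{\sinh t}{\sinh pt}\cdot\frac{2y_l\cosh pt-y_{l-1}-y_{l+1}}{2\cosh t+2}.
\]
Hence \(TJ=\vartheta R^TT'\) for a constant \(\vartheta>0\).

The operator \(F=T-\vartheta R^TT'R=T(I-JR)\) is symmetric and satisfies \(FJ=0\). Therefore \(F=(I-JR)^TT(I-JR)\), and \(F\) is positive semidefinite. On \((H\oplus\ell^2)\times\ell^2\) define
\[
\tilde A(x,\eta)=(A(x),\eta),\qquad \tilde By=\bigl(\sqrt\vartheta\,BRy,\;F^{1/2}y\bigr),\qquad \tilde q=\sqrt\vartheta\,R^Tq\in E_p .
\]
Then \(\tilde B^T\tilde B=T\), so (1.2) and (1.3) hold with \(P=I\) and \(Q=I\). With \(b=0\), the solution is \(\tilde x^*=(x^*,0)\), \(\tilde y^*=Jy^*/\sqrt\vartheta\).

Put \(Z_0=\{0\}\) and \(Z_k=H_k\oplus F^{1/2}E_{pk-1}\) for \(k\ge1\). We claim that, for this system,
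\[
Y_k\subset E_{pk+p-1},\qquad X_k\subset Z_k+\tilde BE_{pk+p-1}. \tag{2.14}
\]
This is trivial for \(k=0\). Suppose that it holds for \(k\). Since \(RE_{pk+p-1}=E_k\),
\[
X_k\subset(H_k+BE_k)\oplus F^{1/2}E_{p(k+1)-1}. \tag{2.15}
\]
By (2.12), the evaluation step leaves \(X\) inside \(Z_{k+1}\). From (2.12) and \(F=T-\vartheta R^TT'R\) we get
\[
\tilde B^TZ_{k+1}\subset R^TE_{k+1}+FE_{p(k+1)-1}\subset E_{p(k+1)}.
\]
So the first multiplier step leaves \(Y\) inside \(E_{p(k+1)}\). Each of the remaining \(p-1\) steps raises this index by at most one, because \(\tilde B^T\tilde B\) is tridiagonal. This proves (2.14).

By (2.15) and (2.12), the \(H\)-component of every element of \(X_k\) lies in \(H_{k+1}\). Hence
\[
\operatorname{dist}(\tilde x^*,X_k)\ge\operatorname{dist}(x^*,H_{k+1})=C_0\rho_{\rm opt}^{k+1}.
\]
The initial error is a positive number that does not depend on \(k\).

To pass to finite dimensions, fix \(k\ge1\) and let
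\[
\mathcal Y=E_{pk+p-1}+\operatorname{span}\{\tilde y^*\},\qquad
\mathcal X=Z_k+\tilde B\mathcal Y+\operatorname{span}\{\tilde x^*\}.
\]
Restrict the potential of \(\tilde A\) to \(\mathcal X\), and restrict \(\tilde B\) to \(\mathcal Y\). This preserves (1.2), (1.3), the solution and the initial error. The maps \(\tilde A\) and \(\tilde B^T\) are now followed by the orthogonal projections onto \(\mathcal X\) and \(\mathcal Y\). These projections fix every vector that occurs in the first \(k\) iterations, so \(X_k\) is unchanged. This proves (ii).

It remains to verify (2.13). Form \(\rho_1,\rho_2,\rho_3\) with \(\chi_p\). Since \((1+\rho_1)/(1-\rho_1)=2\sqrt\kappa-1\), we have \(\rho_1\le\rho_2\) if and only if \(\sqrt{\chi_p}+1/\sqrt\kappa\ge2\).

At \(\rho=\rho_2\) the left side of (1.6) equals \(\kappa\chi_p-1\). Hence \(\rho_3\le\rho_2\) if and only if \(\chi_p\rho_2(2-\rho_2)\ge\chi_p-1\). This is equivalent to \(\chi_p(1-\rho_2)^2\le1\), that is, to \(\sqrt\kappa+1/\sqrt{\chi_p}\ge2\).

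The two conditions cannot both fail, because their left sides add up to at least \(4\). Formula (2.13) follows. □

**Corollary 2.8.** *Let \(\kappa\ge4\).*

*(a) If \(\chi\ge4\) and \(p=1\), then \(\rho_{\rm opt}=(\sqrt{\kappa\chi}-1)/(\sqrt{\kappa\chi}+1)\), and the parameters (2.1) are*
\[
\tau=\frac{4\kappa\chi}{(\sqrt{\kappa\chi}+1)^2},\quad \omega=\frac1\kappa,\quad a=1,\quad
\lambda_1=\max\Big\{0,1-\sqrt{\tfrac\chi\kappa}\Big\},\quad \lambda_2=\max\Big\{0,1-\sqrt{\tfrac\kappa\chi}\Big\}.
\]

*(b) If \(\chi>1\) and \(p\ge\sqrt\chi\), then \(\rho_{\rm opt}=1-1/\sqrt\kappa\). The factor per evaluation of \(A\) is then the optimal factor for unconstrained minimization.*

**Proof.** Part (a) follows from (2.13) and \(\tau<4\le\kappa\). In (b), \(\gamma\le e^{-2/\sqrt\chi}\) gives \(\gamma^p\le e^{-2}<1/5\). Hence \(\sqrt{\chi_p}<3/2\le2-1/\sqrt\kappa\). □

**Remark 2.9.** Let \(A\) be linear, \(P=A\) and \(\kappa=1\), and scale \(Q\) so that \(\mu_{\max}=1\) and \(\mu_{\min}=1/\chi\). Then \(\rho_1=0\), and both \(\rho_2\) and \(\rho_3\) equal (1.4). In (2.2) the vector \(x^{(k+1/2)}=A^{-1}(b-By^{(k)})\) no longer depends on \(x^{(k)}\). One can therefore drop \(\beta,u,v,w\) and set \(x^{(k+1)}=x^{(k+1/2)}\). The recurrence for \(y\) has the characteristic equation
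\[
\lambda^2-\Bigl(1+\rho^2-\frac{(1-\rho^2)\mu}{\sqrt{\mu_{\min}\mu_{\max}}}\Bigr)\lambda+\rho^2=0,\qquad\mu\in\sigma(Q^{-1}B^TA^{-1}B).
\]
This is equation (2.9) of [1] at the optimal parameters found there.

**Remark 2.10.** The system of Case II is linear, and its spaces \(H_k\) are invariant under \(A^{-1}\). So for \(p=1\) the lower bound \(\rho_2\) remains valid when exact solves with \(A\) are allowed as well. In the last case of (2.13), such solves cannot improve the worst-case factor of (2.2).

This statement concerns the whole class (1.2), (1.3). A particular linear system may have \(\mu_{\max}/\mu_{\min}<\kappa\chi\), and GSSOR with exact solves then has a factor smaller than \(\rho_2\). The lower bounds \(\rho_1\) and \(\rho_3\) use nonlinear systems.

## 3. Numerical values of the parameters

Table 1 lists the factors and parameters for \(p=1\). The entries are evaluated from (1.5), (1.6) and (2.1); they are not measurements from runs of the method. The optimal factor is in bold.

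**Table 1.** Optimal convergence factors and parameters.

| \(\kappa\) | \(\chi\) | \(\rho_1\) | \(\rho_2\) | \(\rho_3\) | \(\omega\) | \(a\) | \(\lambda_1\) | \(\lambda_2\) |
|---|---|---|---|---|---|---|---|---|
| 100 | 2 | **0.9000** | 0.8679 | 0.8216 | 0.01 | 1 | 0.81 | 0 |
| 100 | 100 | 0.9000 | **0.9802** | 0.9801 | 0.01 | 1 | 0 | 0 |
| 4 | 100 | 0.5000 | **0.9048** | 0.9047 | 0.25 | 1 | 0 | 0.8 |
| 39/28 | 25/4 | 0.1527 | 0.4937 | **0.5000** | 4/9 | 4/7 | 0 | 0.25 |

In the first row the constraints are well conditioned, and the unconstrained factor is attained. In the two middle rows the method has the worst-case factor of GSSOR with exact solves. In the last row the optimum exceeds both of these values, so the root \(\rho_3\) cannot be omitted from (1.5).
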